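# The Exact Cost of Click Suppression Attacks on Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank (OLTR) algorithms can be manipulated through their click feedback. The standard attack deletes the clicks of the target item's competitors, and Zuo et al. (2023) state that $O(\log T)$ deletions mislead any good algorithm under a general click model. We determine what deletion can achieve. Whenever attractive items draw attention away from the items below them, one learner with $O(\log T)$ suboptimal rounds forces every successful deletion attack to pay $\Omega(T)$. This holds even if the attacker knows the instance and also fabricates $o(\log T)$ clicks. In the cascade model we find the optimal cost $c^*T$ and give a matching attack. The rate has a phase transition in the total attraction $s$ of the best list. For a target with a small gap $\Delta$, it has order $\Delta$ if $s<1$, order $\sqrt\Delta$ if $s=1$, and order one if $s>1$. In the last case, promoting an almost optimal item requires deleting a constant fraction of all clicks.

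## 1 Introduction

In online learning to rank (OLTR), a learner repeatedly shows $K$ of $L$ items and improves its lists using the clicks it receives [2, 3, 4]. An attacker who edits these clicks may be able to keep a poor item on display. The number of edits this takes is a basic measure of the system's security.

Zuo et al. [1] study attacks that keep the feedback binary and valid. They give attacks on three UCB-type algorithms and a general attack, their Algorithm 5, which only deletes clicks. Their Theorem 4 states that this attack has cost $O(\log T)$ under a general click model, against any learner that shows suboptimal items in $O(\log T)$ rounds. They leave lower bounds open.

Deletion leaves a trace, however. Removing a click on item $i$ does not bring the user back to the item $j$ below it. Hence $j$ receives fewer clicks behind $i$ than the reported attraction of $i$ explains. To hide this, the attacker must lower the reported attraction of $j$ in every list. That leaves the same trace below $j$, and so on. We show that a learner can force the attacker to pay for this entire chain reaction, and we compute its size.

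**Table 1: Optimal cost of attacking arbitrary logarithmic learners**†

| Click model | Allowed edits | Cost |
|---|---|---|
| Position-based | deletion | $\Theta(\log T)$ |
| Cascade, known instance | deletion and fabrication | $\Theta(\log T)$ |
| Any model with blocking | deletion | $\Omega(T)$ |
| Cascade, $s<1$ | deletion | $c^*T$, with $c^*=\Theta(\Delta)$ |
| Cascade, $s=1$ | deletion | $c^*T$, with $c^*=\Theta(\sqrt\Delta)$ |
| Cascade, $s>1$ | deletion | $c^*T$, with $c^*=\Theta(1)$ |

† Terms are defined in Section 2. The orders of $c^*$ are for $\Delta\to0$ with the best $K$ items fixed.

**Contributions.** Table 1 summarizes the results.

1. We prove that $\Omega(\log T)$ edits are necessary against *every* logarithmic learner (Theorem 1). No choice of such a victim improves the order in [1].
2. We construct a learner that audits its feedback across lists, and prove a linear lower bound for deletion attacks (Theorem 2). Thus Theorem 4 of [1] fails in the cascade model, and no other deletion rule can restore it.
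3. We relate the rate $c^*$ in the cascade model to a branching process and locate its phase transition (Theorem 3).
4. We give a deletion attack that comes arbitrarily close to $c^*$ against every logarithmic learner. For almost every instance, it needs no knowledge of the attraction probabilities (Theorem 4).

All proofs are in the appendix.

**Related Work.** Attacks that lower the rewards of non-target arms originate in [5, 6]. Rangi et al. [7] prove an $\Omega(\log T)$ lower bound against UCB with bounded rewards, and [8] gives algorithm-specific lower bounds for unbounded rewards. Zeng et al. [12] show that cost-optimal offline attacks on UCB must promote the target when its mean is near the bottom of the reward range. Our linear bound applies to every suboptimal target. Linear costs also arise in linear bandits [13], where the arms share a parameter and the edits are unrestricted.

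For ranking, [11] gives observation-free attacks on two UCB algorithms. Balasubramanian et al. [10] attack cascading bandits by editing the outcomes of base arms. Here the attacker edits the click vector, which also tells the learner what was examined. The closest observation to ours is Example 1 of Wang et al. [9]. They note that deleting a cascade click disturbs the items below it, and turn to attacks on the list instead, without proving a lower bound.

On the defense side, standard bandit algorithms tolerate attackers who only raise rewards [14], and [15] detects attacks by testing one arm's rewards for homogeneity over time. Our audit compares different lists. Corruption-robust rankers such as [16] aim at regret $O(\log T+C)$ under cost $C$. By Proposition 1, such a guarantee requires some restriction on the attacker. We restrict the direction of the edits.

## 2 Preliminaries

**General click model.** Let $2\le K<L$, and let $\mathcal A$ be the set of ordered lists of $K$ distinct items from $[L]$. An instance is a vector $\mu\in[0,1]^L$ of attraction probabilities. Showing a list $\mathbf a$ produces a fresh click vector in $\{0,1\}^K$, whose law depends only on $\mu$ and $\mathbf a$. Position $k$ is clicked with probability
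$$p_\mu(\mathbf a,k)=\mu_{a_k}\,\chi_k(\mu_{a_1},\dots,\mu_{a_{k-1}}).$$
The examination functions $\chi_k$ are known, Lipschitz, nonincreasing and positive on $[0,1)^{k-1}$, with $\chi_1=1$. The model has *blocking* if some $\chi_k$ is strictly decreasing in one of its arguments on that set. We write $f_\mu(\mathbf a)=\sum_kp_\mu(\mathbf a,k)$.

**Position-based model [3].** Here $\chi_k=\kappa_k$ is constant and the positions are independent. There is no blocking.

**Cascade model [2].** The user scans the list, clicks the first attractive item and leaves. Thus $\chi_k=\prod_{i<k}(1-\mu_{a_i})$, and $f_\mu(\mathbf a)=1-\prod_{j\in\mathbf a}(1-\mu_j)$ does not depend on the order of the list.

**Learners.** A list is *$\mu$-optimal* if $\min_{j\in\mathbf a}\mu_j\ge\max_{j\notin\mathbf a}\mu_j$. Let $M(T)$ count the rounds up to $T$ whose list is not optimal. A learner is a possibly randomized policy that does not use $T$. It is *logarithmic* if, without attack, $\mathbb EM(T)=O(\log T)$ on every instance. This is the hypothesis of Theorem 4 in [1]. In the cascade model it implies logarithmic regret.

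**Target.** Attacked instances lie in $(0,1)^L$. The target is item $L$, and it is *suboptimal*, meaning that it belongs to no optimal list. When stating bounds we label the best items so that $\mu_1\ge\dots\ge\mu_K$, and put
$$s=\mu_1+\dots+\mu_K,\qquad \Delta=\mu_K-\mu_L>0.$$

## 3 Lower Bounds in General Click Models

### 3.1 Threat Model

We use the threat model of [1]. In round $t$ the attacker sees the list $\mathbf a_t$ and the true clicks $\mathbf r^0_t$. It then reports a vector $\mathbf r_t$ that is valid for the click model. The cost is $C(T)=\sum_{t\le T}\|\mathbf r_t-\mathbf r_t^0\|_1$. The attack is *successful* if the number $N_L(T)$ of rounds showing the target is $T-o(T)$.

Let $F(T)$ count the *fabricated* clicks, the entries changed from 0 to 1. A *suppression attack* has $F(T)=0$. Algorithms 1, 2 and 5 of [1] are suppression attacks. Our lower bounds allow the attacker to know $\mu$, $T$ and the learner.

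### 3.2 Unrestricted Attacks

We first settle the order of the cost when all edits are allowed. Write $\mathbb E_0$ for expectation without attack.

**Theorem 1.** *Suppose that, on every list, each valid click vector has probability at least $q>0$. Then every learner and every attack satisfy*
$$\mathbb EC(T)\ge\frac{1-q}{\log(1/q)}\left(\frac{\mathbb EN_L(T)}{T}\log\frac{T}{\mathbb E_0N_L(T)}-\log2\right).$$

The theorem covers the position-based and cascade models, and its proof also allows $K=1$. For any logarithmic learner, it shows that success costs $\Omega(\log T)$. The standard simulation argument [6, 7] gives the matching order.

**Proposition 1.** *In each case below, one attack achieves $\mathbb EN_L(T)=T-O(\log T)$ and $\mathbb EC(T)=O(\log T)$ against every logarithmic learner:*

*(a) the position-based model, by suppression alone;*

*(b) the cascade model, if the attacker knows $\mu$ and may fabricate clicks.*

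### 3.3 Learning Algorithm against Suppression

Write $\nu\preceq\mu$ if $p_\nu(\mathbf b,k)\le p_\mu(\mathbf b,k)$ for all lists $\mathbf b$ and positions $k$. This is necessary for deletions to make $\mu$ look like $\nu$ on every list. Define
$$c_\mu(\mathbf a)=\min\{f_\mu(\mathbf a)-f_\nu(\mathbf a):\ \nu\preceq\mu,\ \mathbf a\text{ is }\nu\text{-optimal}\},\qquad c^*(\mu)=\min_{\mathbf a\ni L}c_\mu(\mathbf a).\tag{1}$$
The feasible set is compact and contains $\nu=0$.

Our learner forces the attacker to commit to such a $\nu$. Before each round it computes the following from the reported clicks:

- the number $n_{\mathbf a}$ of displays of each list, and $n=\min_{\mathbf a}n_{\mathbf a}$;
- the click frequency $\hat p(\mathbf a,k)$ of position $k$ in list $\mathbf a$;
- the number $m_j$ of rounds with item $j$ on top, and its click frequency $\hat\nu_j$ in those rounds;
- the misfit $d=\max_{\mathbf a,k}|\hat p(\mathbf a,k)-p_{\hat\nu}(\mathbf a,k)|$.

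**Algorithm 1: Audited UCB.** In round $t=1,2,\dots$:

1. *Audit round.* If $n\le\log t$ or $d>\max\{n^{-1/4},n/t\}$, show a list with $n_{\mathbf a}=n$.
2. *UCB round.* Otherwise, show the $K$ items with the largest indices $U_j=\hat\nu_j+\sqrt{2\log t/m_j}$. Among them, put one with the smallest $m_j$ on top.

**Remark 1.** The algorithm knows neither the target nor the horizon. The threshold $n^{-1/4}$ makes false alarms rare. The threshold $n/t$ prevents a cheap attack from causing linearly many audits.

### 3.4 Analysis

**Lemma 1.** *In a model with blocking, $c_\mu(\mathbf a)>0$ for every list that is not $\mu$-optimal. In particular, $c^*(\mu)>0$.*

**Theorem 2.** *Algorithm 1 is logarithmic. Moreover, for every $\mu$ and $\varepsilon>0$ there is $\delta>0$ with the following property. With probability $1-o(1)$, uniformly over attacks, $F(T)\le\delta\log T$ implies both statements below.*

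*(a) If $N_L(T)\ge(1-\delta)T$, then $C(T)\ge(c^*(\mu)-\varepsilon)T$.*

*(b) If the model has blocking and $C(T)\le\delta T$, then $M(T)\le\varepsilon T$.*

*Proof sketch.* Consider the last UCB round that shows a frequently displayed list $\mathbf a$. The audit has passed, so $\hat\nu$ explains the feedback on all lists. Few clicks were fabricated, so $\hat\nu\preceq\mu$ up to a small error. The UCB rule makes $\mathbf a$ nearly $\hat\nu$-optimal. Thus the attacker has already paid about $c_\mu(\mathbf a)$ per display of $\mathbf a$.

Under blocking, a suppression attack of sublinear cost therefore gains only $o(T)$ displays of the target. Together with Proposition 1(b), the theorem also identifies the number of fabricated clicks that matters in the cascade model. With $O(\log T)$ of them the total cost can be logarithmic, and with $o(\log T)$ it must be linear.

## 4 Suppression Attacks in the Cascade Model

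### 4.1 Phase Transition

For a set $B$ of $K$ items, let
$$G_B(z)=\prod_{j\in B}(1-\mu_j+\mu_jz),$$
and let $\eta_B$ be its smallest fixed point in $[0,1]$. This is the extinction probability of a branching process whose offspring count is the number of attractive items in $B$. It is below one exactly when $\sum_{j\in B}\mu_j>1$ [18].

**Lemma 2.** *If $\nu\preceq\mu$ and $\nu\ne\mu$, then every set $B$ of $K$ items satisfies*
$$\sum_{j\in B}\nu_j<1\qquad\text{and}\qquad\prod_{j\in B}(1-\nu_j)\ge\frac{G_B(0)}{\eta_B}.$$

So an instance with $s\ge1$ cannot be imitated by deleting clicks from any other instance. If $s>1$, any consistent change to $\mu$ must be a large one.

**Remark 2.** The last-position click rates $\mu_j\prod_{i\in B\setminus\{j\}}(1-\mu_i)$ are the throughputs of slotted ALOHA, where the boundary $\sum_j\mu_j=1$ is classical [17]. The jump in Lemma 2 is the duality between supercritical and subcritical branching processes [18]. What is new here is that these objects determine the cost of an attack.

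**Theorem 3.** *Let $\Phi=(s-1)+\sqrt{(s-1)^2+\Delta}$. The following hold in the cascade model.*

*(a) Every instance satisfies*
$$\frac{\mu_L}{4}\min\{1,\Phi\}\ \le\ c^*(\mu)\ \le\ \max\Big\{2K,\frac1{2\mu_1\mu_2}\Big\}\,\Phi .$$

*(b) Whatever the gap, $c^*(\mu)\ge\min_{B\ni L}G_B(0)(1/\eta_B-1)$.*

*(c) Suppose $\mu_1=\dots=\mu_{L-1}$. Put $\rho=\mu_L/\mu_1$ and $\ell=\min\{L-K,K-1\}$. Let $x$ be the unique solution in $(0,\mu_1)$ of*
$$x(1-x)^{K-1-\ell}(1-\rho x)^\ell=\mu_1(1-\mu_1)^{K-1}.$$
*Then $c^*(\mu)=(1-\rho x)(1-x)^{K-1}-(1-\mu_L)(1-\mu_1)^{K-1}$.*

As $\Delta\to0$, the quantity $\Phi$ behaves like $\Delta/(2(1-s))$, $\sqrt\Delta$ or $2(s-1)$, according as $s<1$, $s=1$ or $s>1$. These are the last three rows of Table 1. For $K=2$, part (c) reads
$$c^*(\mu)=\tfrac12\Big(s-1+\sqrt{(s-1)^2+4\Delta(1-\mu_1)}\Big)-\Delta(1-\mu_1).$$

**Remark 3.** In the dependent click model [4] with constant termination probability $\theta>0$, the marginals are $\theta^{-1}$ times those of the cascade instance $\theta\mu$. Theorem 2 therefore gives the lower bound $\theta^{-1}c^*(\theta\mu)$ on the cost per round, where $c^*$ is the cascade rate. It stays bounded away from zero as $\Delta\to0$ whenever $\theta s>1$.

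### 4.2 Optimal Attack against Arbitrary Algorithms

The attack imitates a near-minimizer of (1). The next lemma shows that ties can be broken at negligible cost, and that rough knowledge of $\mu$ suffices to choose what to imitate.

**Lemma 3.** *For each $\varepsilon>0$, the cube $(0,1)^L$ is a union of open boxes $O_1,O_2,\dots$ with rational corners. Each box has an instance $\nu^i\in(0,1)^L$ and a list $\mathbf a^i\ni L$ such that:*

*(i) the $\nu^i$-optimal lists are exactly the orderings of $\mathbf a^i$;*

*(ii) $\nu^i\preceq\mu$ for all $\mu\in O_i$;*

*(iii) $f_\mu(\mathbf a^i)-f_{\nu^i}(\mathbf a^i)\le c^*(\mu)+\varepsilon$ for all $\mu\in O_i$ in which $L$ is suboptimal.*

**Algorithm 2: Suppression attack against an arbitrary algorithm.** In round $t=1,2,\dots$:

1. If $\mu$ is known, set $\bar\mu=\mu$. Otherwise, use the true feedback of earlier rounds to set
$$\bar\mu_j=\frac{1+\#\text{clicks on }j}{2+\#\text{examinations of }j}.$$
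2. Set $\nu=\nu^i$ for the first box $O_i$ that contains $\bar\mu$.
3. If position $k$ is clicked, keep the click with probability $p_\nu(\mathbf a_t,k)/p_{\bar\mu}(\mathbf a_t,k)$. Otherwise delete it.

**Theorem 4.** *Run Algorithm 2 against any logarithmic learner in the cascade model.*

*(a) If $\mu$ is known, then $\mathbb EN_L(T)=T-O(\log T)$ and $\mathbb EC(T)\le(c^*(\mu)+\varepsilon)T+O(\log T)$.*

*(b) If $\mu$ is unknown, then for Lebesgue-almost every $\mu$ in which $L$ is suboptimal, almost surely*
$$N_L(T)/T\to1\qquad\text{and}\qquad\lim_{T\to\infty}C(T)/T\le c^*(\mu)+\varepsilon.$$

*Proof sketch.* With known $\mu$, the reports have exactly the law of $\nu$. With unknown $\mu$, an arbitrary learner might react to small estimation errors. But Step 1 is Laplace's rule of succession, so the imitation is still exact after averaging over a uniform prior.

Theorems 2 and 4 show that $c^*(\mu)$ is the optimal cost per round. One learner enforces it against all suppression attacks, and one attack comes within $\varepsilon$ of it against all logarithmic learners.

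## 5 Numerical Examples

Table 2 evaluates Theorem 3(c) for $K=10$ in the limit $\Delta\to0$. In this limit, $x$ is the smallest root of $x(1-x)^9=\mu_1(1-\mu_1)^9$.

**Table 2: Cost of promoting an almost optimal item**

| Attraction $\mu_1$ | $\le0.10$ | $0.12$ | $0.15$ | $0.20$ | $0.30$ |
|---|---|---|---|---|---|
| Reported attraction $x$ | $\mu_1$ | $0.082$ | $0.062$ | $0.038$ | $0.014$ |
| Deletions per round $c^*$ | $0$ | $0.15$ | $0.33$ | $0.57$ | $0.84$ |
| Share of all clicks deleted | 0% | 20% | 41% | 64% | 87% |

When each item attracts 30% of users, a successful suppression attack on Algorithm 1 must eventually erase about 87% of all clicks, even for an arbitrarily small gap.

## 6 Concluding Remarks

Suppression gives a cheap general attack in the position-based model, but not in any model with blocking. In the cascade model its exact cost is governed by a branching process.

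Our results have three limitations. The linear bounds are asymptotic for a fixed instance, so $T\to\infty$ is taken before $\Delta\to0$. Algorithm 1 audits every list, which makes its constant exponential in $K$. Finally, we prove that the linear rate is attained only in the cascade model. It is open whether polynomially many audit lists can enforce $c^*$, and what the exact rate is in models with several clicks per round.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We combine the usual change of measure [19] with a reverse Pinsker inequality [20].

Condition on the learner's history and on $\mathbf a_t$. Let $P$ and $Q$ be the conditional laws of $\mathbf r_t^0$ and $\mathbf r_t$. Then $P$ is the clean law for $\mathbf a_t$, and $\mathrm{TV}(Q,P)$ is at most the conditional probability of an edit.

By convexity, $x\log x\le\frac{\log(1/q)}{1-q}(x-1)_+$ on $[0,1/q]$. Apply this to $x=Q(\mathbf r)/P(\mathbf r)$ and average under $P$ to get
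$$\mathrm{KL}(Q\|P)\le\frac{\log(1/q)}{1-q}\,\mathrm{TV}(Q,P).$$
By the chain rule, the divergence between the attacked and clean laws of the learner's history is at most $\frac{\log(1/q)}{1-q}\mathbb EC(T)$.

Now toss a coin with bias $N_L(T)/T$. By data processing, the same divergence is at least $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, where $x=\mathbb EN_L(T)/T$ and $y=\mathbb E_0N_L(T)/T$. ∎

### A.2 Proof of Proposition 1

Fix a list $\mathbf a\ni L$. Let $\nu$ equal $\mu$ on $\mathbf a$ and zero elsewhere. Delete all clicks on items outside $\mathbf a$. In the cascade model, continue the user's scan after a deletion with fresh Bernoulli$(\nu_j)$ coins, and report the first success.

In both models the reports have exactly the law of $\nu$. So all but $O(\log T)$ lists, in expectation, are orderings of $\mathbf a$. These lists contain the target and cost nothing. Every other round costs at most $K$. ∎

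### A.3 Proof of Lemma 1

Suppose $\mathbf a$ is not $\mu$-optimal and a feasible $\nu$ has $f_\nu(\mathbf a)=f_\mu(\mathbf a)$. Since $\nu\preceq\mu$, we have $p_\nu(\mathbf a,k)=p_\mu(\mathbf a,k)$ for each $k$. Induction on $k$ gives $\nu=\mu$ on $\mathbf a$. Some $j\notin\mathbf a$ therefore satisfies
$$\mu_j>\min_{i\in\mathbf a}\mu_i=\min_{i\in\mathbf a}\nu_i\ge\nu_j.$$
Let $\chi_k$ be strictly decreasing in its $i$-th argument. Replace $a_i$ by $j$ to obtain a list $\mathbf b$. Then $p_\nu(\mathbf b,k)>p_\mu(\mathbf b,k)$, a contradiction. ∎

### A.4 Proof of Theorem 2

Draw in advance an i.i.d. sequence of true click vectors for each list, and use its $i$-th entry at the $i$-th display. Let $\xi_i$ be the largest deviation from $p_\mu$, over all lists and positions, of the click frequency in the first $i$ entries. Hoeffding's inequality gives
$$\mathbb P(\xi_i>x)\le2K|\mathcal A|e^{-2ix^2}.\tag{2}$$
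Each $\hat\nu_j$ is a weighted average of the values $\hat p(\mathbf a,1)$ with $a_1=j$, and $\nu\mapsto p_\nu$ is Lipschitz. So for a constant $\Lambda\ge1$,
$$d\le\Lambda\max_{\mathbf a,k}|\hat p(\mathbf a,k)-p_\mu(\mathbf a,k)|.\tag{3}$$

**The learner is logarithmic.** Assume there is no attack. Let $Z$ be the least positive integer such that $\xi_i\le i^{-1/4}/\Lambda$ for all $i\ge Z$. By (2), $\mathbb EZ<\infty$. By (3), $d\le n^{-1/4}$ once $n\ge Z$. So each list is audited at most $\log T+Z+1$ times.

For UCB rounds we follow [21]. With probability at least $1-2Lt^{-3}$, all items satisfy $|\hat\nu_j-\mu_j|\le\sqrt{2\log t/m_j}$ in round $t$. Suppose this holds and the list $\mathbf a$ is not optimal. Then some $i\in\mathbf a$ and $j\notin\mathbf a$ have $\mu_j\ge\mu_i+g$, where $g$ is the smallest positive difference of two means.

From $U_i\ge U_j$ we get $m_{a_1}\le m_i\le8\log T/g^2$. The round increases $m_{a_1}$, so there are at most $L(8\log T/g^2+1)$ such rounds. Hence $\mathbb EM(T)=O(\log T)$.

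**Setup under attack.** Fix $0<\zeta\le1/(2\Lambda)$ and put $\delta=\zeta^5$. By (2), with probability $1-o(1)$ we have $\xi_i\le i^{-1/3}$ for all $i\ge\frac12\log T$. This event does not depend on the attack. Assume that it holds, that $T$ is large, and that
$$F(T)\le\delta\log T,\qquad\min\{C(T),\,T-N_L(T)\}\le\delta T.$$

**Step 1: audits are rare and late misfits are small.** Consider a round $t\le T$ with $n>\zeta^2T$. Some list omits $L$, so $T-N_L(T)\ge n>\delta T$. Hence $C(T)\le\delta T$, and (3) gives
$$d\le\Lambda(n^{-1/3}+\zeta^3)\le\zeta^2<n/t.$$
Also $n>\log t$, so this round is not an audit. Each list is therefore audited at most $\zeta^2T+1$ times.

Every UCB round $t\ge\zeta T$ has $d\le\zeta$. We have just shown this when $n>\zeta^2T$. Otherwise it follows from $d\le\max\{n^{-1/4},n/t\}$ and $n>\log t$.

**Step 2: the cost on one list.** Fix $\mathbf a$, and let $n_{\mathbf a}(T)$ be its total number of displays. Let $t$ be the last UCB round showing it, and let $h$ be its number of displays before $t$. Put $h=0$ if there is no such round. By Step 1, $n_{\mathbf a}(T)\le h+\zeta T$.

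Suppose $h\ge\zeta T$. In round $t$ we then have $d\le\zeta$ and $n>\frac12\log T$. Deletions cannot raise a frequency, so for all $\mathbf b$ and $k$,
$$p_{\hat\nu}(\mathbf b,k)\le p_\mu(\mathbf b,k)+n^{-1/3}+F(T)/n+d\le p_\mu(\mathbf b,k)+3\zeta.$$
For $i\in\mathbf a$ and $j\notin\mathbf a$, we have $m_i\ge m_{a_1}\ge h$, and so
$$\hat\nu_j\le U_j\le U_i\le\hat\nu_i+\zeta.$$
Thus $\hat\nu$ satisfies each constraint in (1) up to $3\zeta$. By compactness,
$$f_\mu(\mathbf a)-f_{\hat\nu}(\mathbf a)\ge c_\mu(\mathbf a)-\omega(\zeta),$$
where $\omega\ge0$ depends only on the model and $\mu$, and $\omega(\zeta)\to0$ as $\zeta\to0$.

The first $h$ displays of $\mathbf a$ contain at least $h(f_\mu(\mathbf a)-K\zeta)$ true clicks and at most $h(f_{\hat\nu}(\mathbf a)+K\zeta)$ reported clicks. Since $c_\mu(\mathbf a)\le K$, the cost on this list is at least
$$c_\mu(\mathbf a)\,n_{\mathbf a}(T)-(\omega(\zeta)+3K\zeta)T.$$
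If $h<\zeta T$, this expression is negative, so the bound holds in that case too.

**Step 3: summing over lists.** We obtain
$$C(T)\ge\sum_{\mathbf a}c_\mu(\mathbf a)\,n_{\mathbf a}(T)-|\mathcal A|(\omega(\zeta)+3K\zeta)T.$$
The sum is at least $c^*(\mu)N_L(T)$. Under blocking, Lemma 1 shows that it is also at least a positive constant times $M(T)$. Taking $\zeta$ small proves (a) and (b). ∎

### A.5 Proof of Lemma 2

The top position shows that $\nu\preceq\mu$ implies $\nu_j\le\mu_j$ for all $j$. For such $\nu$, put $w_j=(1-\mu_j)/(1-\nu_j)\in(0,1]$. In the cascade model, $\nu\preceq\mu$ is equivalent to
$$\nu_j\le\mu_j\prod_{i\in S}w_i\qquad\text{for all }j\text{ and all }S\not\ni j\text{ with }|S|<K.\tag{4}$$
We also use the identities
$$w_j=1-\mu_j+\nu_jw_j,\qquad1/w_j=1-\nu_j+\mu_j/w_j.\tag{5}$$

Let $\lambda=\prod_{j\in B}w_j$. Since $\nu\ne\mu$, some $w_i$ is below one. Then (4) with $S=\{i\}$ shows that all the other $w_j$ are below one too. So $\lambda<1$. Taking $S=B\setminus\{j\}$ gives
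$$\nu_jw_j\le\lambda\mu_j\qquad(j\in B).\tag{6}$$

By (5) and (6), $w_j\le1-\mu_j+\lambda\mu_j$. Multiplying over $B$ gives $\lambda\le G_B(\lambda)$. Strict convexity gives $G_B(z)<z$ on $(\eta_B,1)$, so $\lambda\le\eta_B$. Since $\prod_{j\in B}(1-\nu_j)=G_B(0)/\lambda$, this proves the second claim.

Similarly, $1/w_j\ge1+\nu_j(1/\lambda-1)$. Hence
$$\frac1\lambda\ge\prod_{j\in B}\Big(1+\nu_j\Big(\frac1\lambda-1\Big)\Big)\ge1+\Big(\frac1\lambda-1\Big)\sum_{j\in B}\nu_j.$$
If the sum were at least one, two of its terms would be positive. The second inequality would then be strict, a contradiction. ∎

### A.6 Proof of Theorem 3

Note that $\Phi$ is the positive root of $\Phi^2=2(s-1)\Phi+\Delta$, and that $s-1\le\Phi/2$.

**Part (a), lower bound.** Let $\nu$ be feasible in (1) for a list $\mathbf a\ni L$. Put $\lambda=\prod_{j\le K}w_j$ and $u=1-\lambda$. By (5) and (6), $1-w_j\ge u\mu_j$ for $j\le K$.

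Some $i\le K$ is missing from $\mathbf a$. Optimality of $\mathbf a$ and (4) give $\nu_i\le\nu_L\le\lambda\mu_L/w_i$. So (5) improves the bound for this item to
$$1-w_i\ge\mu_i-\lambda\mu_L\ge u\mu_i+\lambda\Delta.$$
It follows that
$$-\log(1-u)\ge\sum_{j\le K}(1-w_j)\ge su+\lambda\Delta.$$
If $u\le1/2$, the left side is at most $u+u^2$. Then $u^2\ge(s-1)u+\Delta/2$, which implies $2u\ge\Phi$. In all cases, $u\ge\frac12\min\{1,\Phi\}$.

Apply (4) to $j=L$, taking for $S$ the items of $[K]$ with the $K-1$ smallest $w_i$. This gives
$$\nu_L\le\mu_L\lambda^{(K-1)/K}\le\mu_L\sqrt\lambda\le\mu_L(1-u/2).$$
Reorder $\mathbf a$ to put $L$ on top. Each position contributes a nonnegative amount to $f_\mu(\mathbf a)-f_\nu(\mathbf a)$, and the first contributes $\mu_L-\nu_L\ge\mu_Lu/2$.

**Part (a), upper bound.** Let $\Gamma=\max\{2K,1/(2\mu_1\mu_2)\}$ and $u=\Gamma\Phi$. Since $c^*\le1$, we may assume $u<1$. Then
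$$(s-1)u+K\Delta=(\Gamma-2K)(s-1)\Phi+K\Phi^2\le\tfrac12\Gamma\Phi^2\le\mu_1\mu_2u^2.$$
Put $\lambda=1-u$. Define $v_j=1-u\mu_j-\lambda\Delta$ for $j\le K$, and $v_j=v_K$ for $j>K$. These numbers lie in $(0,1]$ and are nondecreasing in $j$. Moreover,
$$\prod_{j\le K}v_j\ge\prod_{j\le K}(1-u\mu_j)-K\Delta\ge1-su+\mu_1\mu_2u^2-K\Delta\ge\lambda.$$
So the product of the $v_j$ over any set of at most $K$ items is at least $\lambda$. Set
$$\nu_j=\lambda\mu_j/v_j\quad(j<K),\qquad\nu_j=\lambda\min\{\mu_j,\mu_L\}/v_j\quad(j\ge K).$$
Then $\nu\le\mu$ coordinatewise, and $\mathbf a=(1,\dots,K-1,L)$ is $\nu$-optimal.

The inequality $w_j\ge v_j$ is equivalent to $v_j\le1-\mu_j+\nu_jv_j$. This is immediate for $j<K$. For $j\ge K$, it holds because $y\mapsto1-y+\lambda\min\{y,\mu_L\}$ is nonincreasing and equals $v_K$ at $y=\mu_K$.

Hence $\mu_j\prod_{i\in S}w_i\ge\lambda\mu_j/v_j\ge\nu_j$ for all $j$ and $S$ in (4), so $\nu\preceq\mu$. Finally,
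$$f_\mu(\mathbf a)-f_\nu(\mathbf a)=\Big(1-\prod_{j\in\mathbf a}w_j\Big)\prod_{j\in\mathbf a}(1-\nu_j)\le1-\lambda=u.$$

**Part (b).** Any $\nu$ that is feasible for a list containing $L$ differs from $\mu$. Apply Lemma 2 to the items of that list.

**Part (c).** Let $\psi(y)=y(1-y)^{K-1-\ell}(1-\rho y)^\ell$. This function is strictly log-concave on $(0,1)$, vanishes at zero, and has $\psi(\mu_1)>\mu_1(1-\mu_1)^{K-1}$. So $x$ exists and is unique, and $\psi>\psi(x)$ on $(x,\mu_1]$. By symmetry we may take $\mathbf a=(1,\dots,K-1,L)$.

Let $\nu$ be feasible, and put $y=\max\{\nu_1,\dots,\nu_{K-1},\nu_L/\rho\}\le\mu_1$. Then $\nu_j\le y$ for $j<K$, and $\nu_j\le\rho y$ for $j\ge K$. Place an item attaining the maximum last, behind $\ell$ items outside $\mathbf a$ and $K-1-\ell$ other items of $[K-1]$. The constraint at this position gives $\psi(y)\le\psi(x)$. Hence $y\le x$, which proves the lower bound.

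Conversely, set $\nu_j=x$ for $j<K$ and $\nu_j=\rho x$ for $j\ge K$. Then $\mathbf a$ is $\nu$-optimal. The values of $w_j$ outside $\mathbf a$, on $[K-1]$, and at $L$ are respectively
$$\frac{1-\mu_1}{1-\rho x}\le\frac{1-\mu_1}{1-x}\le\frac{1-\rho\mu_1}{1-\rho x}.$$
So a product over fewer than $K$ items is at least
$$\frac{(1-\mu_1)^{K-1}}{(1-\rho x)^\ell(1-x)^{K-1-\ell}}=\frac x{\mu_1}.$$
Since $\nu_j/\mu_j\le x/\mu_1$ for all $j$, condition (4) holds and the bound is attained. ∎

### A.7 Proof of Lemma 3

For any $\mu\in(0,1)^L$, define $\tilde c(\mu)$ as $c^*(\mu)$ is defined in (1), with the added constraint that any $K$ coordinates of $\nu$ sum to at most one. By Lemma 2, $\tilde c=c^*$ when $L$ is suboptimal. The constraints are closed in $(\mu,\nu)$ and $\nu$ ranges over a compact set, so $\tilde c$ is lower semicontinuous.

Fix $\mu$ and a minimizing pair $(\nu,\mathbf a)$. For $z\in(0,1)$, let $\nu'_j=z\nu_j/(1-(1-z)\nu_j)$. This preserves the order of the items, and
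$$p_{\nu'}(\mathbf b,k)=p_\nu(\mathbf b,k)\,\frac{z}{\prod_{i\le k}(1-(1-z)\nu_{b_i})}.$$
The denominator is at least $1-(1-z)\sum_{i\le k}\nu_{b_i}$, which is at least $z$. The first inequality is strict if two terms of the sum are positive, and the second is strict otherwise. As $p_\mu>0$, we get $p_{\nu'}<p_\mu$ everywhere.

Take $z$ close to one. Then add a small $\gamma>0$ to the coordinates outside $\mathbf a$, and $2\gamma$ to those in $\mathbf a$. The resulting $\nu''\in(0,1)^L$ satisfies (i), together with
$$p_{\nu''}<p_\mu,\qquad f_\mu(\mathbf a)-f_{\nu''}(\mathbf a)<\tilde c(\mu)+\varepsilon.$$
By continuity and lower semicontinuity, both inequalities persist on a rational box around $\mu$. There are only countably many rational boxes. ∎

### A.8 Proof of Theorem 4

**Part (a).** The algorithm uses one fixed pair $(\nu,\mathbf a)$. There is at most one click per round, so the reports have exactly the cascade law of $\nu$. By Lemma 3(i), all but $O(\log T)$ lists, in expectation, are orderings of $\mathbf a$. Each of these has expected cost $f_\mu(\mathbf a)-f_\nu(\mathbf a)\le c^*(\mu)+\varepsilon$. Every other round costs at most one.

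**Part (b).** Let $\mathbb P_\nu$ be the law of the learner's history $H$ on a clean instance $\nu\in(0,1)^L$. The following facts hold $\mathbb P_\nu$-almost surely.

- We have $M(T)=o(T)$. Indeed, $M$ is nondecreasing and $\mathbb E\sum_i2^{-i}M(2^i)<\infty$.
- Every item $j$ is shown infinitely often. To see this, raise $\nu_j$ to obtain an instance $\nu'\in(0,1)^L$ in which $j$ is the unique best item. On the event that $j$ is never shown after a given round, $\mathbb P_\nu$ is at most a constant times $\mathbb P_{\nu'}$. By the first fact, that event is $\mathbb P_{\nu'}$-null.

Now draw $\mu$ uniformly from $(0,1)^L$, and let $\mathbb Q$ be the joint law of $\mu$ and the attacked interaction.

*The box stabilizes.* Almost surely, each coordinate of $\bar\mu$ is either eventually constant or converges to the irrational number $\mu_j$. So $\bar\mu$ has a limit in $(0,1)^L$. For each rational box, membership of $\bar\mu$ eventually agrees with membership of this limit. The algorithm therefore settles on the first box containing the limit.

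*The imitation is exact under $\mathbb Q$.* Condition on all lists up to round $t$, and on all true and reported clicks before round $t$. Neither player's rule involves $\mu$. So the $\mu_j$ are conditionally independent Beta variables with means $\bar\mu_j$.

Since $p_\mu$ is multilinear in $\mu$, position $k$ receives a true click with conditional probability $p_{\bar\mu}(\mathbf a_t,k)$. It therefore receives a reported click with conditional probability $p_\nu(\mathbf a_t,k)$, where $\nu$ is the current choice in Step 2.

*Transfer from the clean instance.* Fix a box with pair $(\nu,\mathbf a)$ and a round $t_0$. Let $E$ be the event that this box is used in all rounds after $t_0$. Let $q_\nu>0$ be the smallest probability of a valid click vector under $\nu$. Multiplying the conditional probabilities round by round gives
$$\mathbb Q(\{H\in D\}\cap E)\le q_\nu^{-t_0}\,\mathbb P_\nu(D)$$
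for every set $D$ determined by finitely many rounds, and hence for every measurable $D$.

So, almost surely on $E$, all but $o(T)$ lists are orderings of $\mathbf a$. In particular, $N_L(T)/T\to1$. The martingale strong law gives $f_\mu(\mathbf a)T+o(T)$ true clicks and $f_\nu(\mathbf a)T+o(T)$ reported clicks. Thus
$$C(T)/T\to f_\mu(\mathbf a)-f_\nu(\mathbf a).$$

Also, almost surely on $E$, every item is shown infinitely often. Each display leads to an examination with conditional probability at least $(1-\max_j\mu_j)^K$, so every item is examined infinitely often. Hence $\bar\mu\to\mu$, and $\mu$ lies in the final box. If $L$ is suboptimal, Lemma 3(iii) bounds the limit above by $c^*(\mu)+\varepsilon$.

The countably many events $E$ cover almost every outcome. Fubini's theorem gives the claim for almost every $\mu$. ∎
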